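\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{\LARGE\bf Pursuit on a Graph with Ground Sensors:\\ PSPACE-Completeness and an Exact Speed Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evader travels through a directed acyclic graph, and a pursuer who starts late must intercept it using only the sensors at the nodes it visits. Sundaram, Kalyanam and Casbeer proved that it is NP-hard to decide whether capture can be guaranteed with a positive delay. We show that this problem is PSPACE-complete, even on networks of treewidth two and out-degree two. We then determine exactly how well the maximum delay can be approximated when the algorithm's pursuer is $\sigma$ times faster than the one it is compared with. For general metric travel times and each out-degree bound $\Delta\ge2$, there is an explicit threshold $\sigma_\Delta$, with $\sigma_2=3+2\sqrt3$. Below the threshold, it is PSPACE-hard to secure any positive fraction of the maximum delay. At and above it, a linear-time algorithm secures the fraction $1-(2\Delta-1)/\sigma$, and every larger constant fraction is PSPACE-hard.
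\end{abstract}

\section{Introduction}

The difficulty of a pursuit-evasion problem on a graph depends strongly on what the pursuers can observe. Cops and Robbers, where the evader is visible, is EXPTIME-complete \citep{kinnersley}. Hunters and Rabbit, where it is invisible, was recently shown to be PSPACE-complete \citep{benameur}. Problems in which an agent must travel in order to learn, such as the Canadian Traveller Problem, can also be PSPACE-complete \citep{py}.

We study a model in which a single pursuer learns about the evader by travelling. The evader drives through an acyclic road network, and a sensor at each node records when it passes. The pursuer flies between nodes and reads a sensor only on arriving there. The question is how late the pursuer can start and still be sure of capture.

This model was analyzed on Manhattan grids by \citet{grid} and on general networks by \citet{chen}. \citet{kcp} gave an exponential-time algorithm for the maximum delay (see also \citealp{kccp}). The closest work to ours is that of \citet{skc}, which to our knowledge contains the strongest previous complexity results. They proved that deciding whether a positive delay is feasible is NP-hard on trees, and hence that constant-factor approximation is NP-hard. They also showed how to optimize over \emph{node-sweeping} policies on bounded-degree trees. Their results do not locate the problem in a complexity class, and they do not bound the loss of such policies relative to the optimum.

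We make three contributions. First, we prove that capture feasibility is PSPACE-complete, even for treewidth two, out-degree two and travel times written in unary (Theorem~\ref{thm:pspace}). On trees the problem lies in NP, so treewidth two is the least possible unless NP${}={}$PSPACE. Second, we show that the hardness survives a substantial increase in speed (Theorem~\ref{thm:gap}). For out-degree at most $\Delta$ and any $\sigma$ below an explicit number $\sigma_\Delta$, it is PSPACE-hard to tell instances where the given pursuer can afford a positive delay from instances where even a $\sigma$ times faster pursuer cannot. Third, for $\sigma\ge\sigma_\Delta$ we give a sweeping policy with which the faster pursuer tolerates a $1-(2\Delta-1)/\sigma$ fraction of the given pursuer's maximum delay, on every acyclic network of out-degree at most $\Delta$ (Theorem~\ref{thm:alg}). Theorem~\ref{thm:gap} shows that no polynomial-time algorithm achieves a larger constant fraction unless P${}={}$PSPACE. As in \citet{skc}, policies are deterministic and the pursuer's travel times may form any metric.

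Comparing a faster algorithm with a slower optimum is an idea from scheduling \citep{kp}, and it was applied to routing with time windows by \citet{fw}. Our reduction uses the interactive proof for PSPACE \citep{lfkn,shamir,shen}. Such proofs have long been a source of inapproximability results \citep{cfls}.

\section{The Pursuit-Evasion Problem}
\label{sec:problem}

We use the model of \citet{skc}, with a speed parameter added.

\begin{definition}
An instance consists of a directed acyclic graph $\mathcal R$ on $n$ nodes with a single source $s$, an evader travel time $d_e(u,v)$ for each edge, and a pursuer travel time $d_p(u,v)$ for each pair of nodes. All times are nonnegative integers. The function $d_p$ is symmetric, vanishes when $u=v$, obeys the triangle inequality, and is at most $d_e$ on every edge.
\end{definition}

We call the edges \emph{roads} and the sinks \emph{goal nodes}. The evader leaves $s$ at time $0$ and follows a path $P$ to a goal node without stopping. Let $t_P(u)$ be the time at which it reaches $u$, with $t_P(u)=\infty$ for $u\notin P$.

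A pursuer of \emph{speed} $\sigma\ge1$ and \emph{delay} $D$ makes a sequence of \emph{visits} $(u,\tau)$, starting with $(s,D)$. Consecutive visits $(u,\tau)$ and $(u',\tau')$ must satisfy $\tau'-\tau\ge d_p(u,u')/\sigma$. The visit $(u,\tau)$ reads \emph{green} if $t_P(u)>\tau$, reads \emph{red} with time stamp $t_P(u)$ if $t_P(u)<\tau$, and is a \emph{capture} if $t_P(u)=\tau$. Waiting is represented by repeated visits to a node. This loses nothing, since the evader reaches nodes only at integer times.

A \emph{policy} selects the next visit from the earlier visits and readings. We extend it arbitrarily to histories that no path produces, and we call a resulting sequence of visits a \emph{run}. The delay $D$ is \emph{feasible at speed $\sigma$} if some policy achieves capture after finitely many visits against every path. Delay $0$ is always feasible, and reducing a feasible delay keeps it feasible. Let $D^*_\sigma$ be the supremum of the feasible delays. The original model is the case $\sigma=1$, and we write $D^*=D^*_1$.

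\begin{problem}
Maximum Pursuer Delay Problem (MPDP). Compute $D^*$.
\end{problem}

\begin{problem}
Capture Feasibility Problem (CFP). Decide whether $D^*>0$.
\end{problem}

Throughout, $\Delta\ge2$ is an integer bound on the out-degree of $\mathcal R$, and
\[
\eta=\frac{2\Delta-1}{\sigma},\qquad \alpha=\alpha(\sigma)=1-\eta .
\]
Treewidth always refers to the undirected graph underlying $\mathcal R$.

\section{Pursuit-Evasion on Corridor Networks}
\label{sec:corridor}

We now build networks on which the pursuer is forced to play a two-person game. The pursuer moves in this game by choosing a sensor to read. A fast pursuer can read several, so the game must remain hard when one player may submit a list of moves.

\subsection{Token Games}

\begin{definition}
A \emph{token game} consists of a sequence of rounds with disjoint nonempty sets of \emph{tokens}, and a family of \emph{terms}, each a set of one, two or three tokens. Each round belongs to the \emph{prover} or to the \emph{adversary}. An adversary round has two tokens, labelled $0$ and $1$. Each token of a prover round lies in exactly one term.

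With \emph{list size} $k$, the prover selects at most $k$ tokens in each of its rounds, and the adversary selects exactly one in each of its rounds. Both see all earlier selections. The prover wins if all tokens of some term are selected, and otherwise the adversary wins.
\end{definition}

\begin{lemma}
\label{lem:game}
Fix $k\ge1$. From a quantified Boolean formula $\Phi$ one can construct in polynomial time a token game with the following properties. If $\Phi$ is true, the prover can win by selecting one token in each of its rounds. If $\Phi$ is false, the adversary can win against list size $k$.
\end{lemma}

The proof is in Appendix~\ref{app:game}. A related gap between single values and lists, for NP-hard constraint problems, is due to \citet{bk}.

\subsection{Construction of the Network}

Fix $\Delta$, $\sigma$, and a number $\kappa\in(0,1)$ with $\kappa>\alpha$. Choose an integer $r_0\ge2$ such that, with $r=r_0^2$,
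\begin{equation}
\label{eq:r}
\Delta^{r_0}>1+\frac{\sigma(r+3)}2,\qquad
\kappa(r+2)\ge r_0,\qquad
\kappa(r+2)+\eta(r-r_0)\ge r+3 .
\end{equation}
Since $\kappa+\eta>1$, every sufficiently large $r_0$ works. Then choose integers
\begin{equation}
\label{eq:par}
J=\Delta^r,\quad \ell\ge(\sigma+1)J,\quad H=(r+2)\ell,\quad L\ge1,\quad T=L+H,\quad W>\sigma(T+J).
\end{equation}
Note that $W>3\sigma\ell$. These constants do not depend on the token game. One further integer $B$, a multiple of $J$, is fixed below.

Given a token game, we define an undirected weighted \emph{flight graph} $F$ and set
\[
d_p(u,v)=\min\{W,\operatorname{dist}_F(u,v)\}.
\]
This is a metric. Besides $s$, the graph $F$ contains a tree with tails, a track, and isolated nodes called \emph{remote nodes}.

\paragraph{The tree.}
Take a complete $\Delta$-ary tree of depth $r$ with edges of length $\ell$. Join its root $o$ to $s$ by an edge of length $L$. Tree nodes of depth at most $r_0$ are \emph{top nodes}. For $1\le j\le J$, leaf $j$ is the first node of a \emph{tail} $C_j$, a path of $B/J$ nodes with edges of length $1$. Join every tail node to $s$ by an edge of length $2\ell$.

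\paragraph{The track.}
All track edges have length $1$, and each track node $u$ has a \emph{level} $\lambda(u)\in\{1,\dots,M\}$. A track node is either an \emph{exit}, which will be a goal node, or a \emph{marker}. There is one marker, called a \emph{probe}, for each adversary round. There is also one marker, called a \emph{token node}, for each occurrence of a token in a term.

The track begins with the \emph{lobby}, which consists of $B$ exits of levels $1,\dots,B$ that form a clique together with $s$. The following pieces are attached in series to the exit of level $B$, with one gadget for each round:
\[
\text{corridor},\ \text{gadget},\ \text{corridor},\ \dots,\ \text{gadget},\ \text{corridor},\ \{g_0,g_1\}.
\]
The level rises by one along each edge of this series.
\begin{itemize}
\item A \emph{corridor} is a path of $W$ exits.
\item The gadget of a prover round is a single level containing the nodes of its tokens. Each is adjacent to the end of the preceding corridor and the start of the next.
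\item The gadget of an adversary round starts with its probe, adjacent to the end of the preceding corridor. Two disjoint paths of equal length, \emph{lanes} $0$ and $1$, connect the probe to the start of the next corridor. Lane $b$ contains all nodes of token $b$, no two of them consecutive. Its other nodes are exits, and these include its first $W$ and last $W$ nodes.
\item The exits $g_0$ and $g_1$ have level $M$ and are adjacent to the end of the last corridor.
\end{itemize}

\paragraph{The roads.}
A \emph{comb} for a set of exits is a directed path of new remote nodes, one for each exit, in which each node also has a road to its exit. The nodes $y_i$, $z$ and $z_a$ below are remote.
\begin{enumerate}
\item The edge $(s,o)$ and the edges of the tree and tails, directed away from $o$, are roads. The $a$th node of $C_j$ has a road to the lobby exit of level $j+(a-1)J$. The last node of each tail also has a road to $y_0$.
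\item For the $i$th adversary round, two routes lead from $y_{i-1}$ to $y_i$. Route $0$ passes through a comb for the exits of lane $0$. Route $1$ passes through the probe and then through a comb for the exits of lane $1$.
\item A comb for all corridor exits leads from the last $y_i$ to $z$. The node $z$ has roads to $g_0$ and to $z_0$.
\item For the $a$th term, parallel routes lead from $z_{a-1}$ to $z_a$, one through each token node of that term. A three-way split is made as two binary splits, using an extra remote node. The last $z_a$ has a road to $g_1$.
\end{enumerate}

\paragraph{The evader's travel times.}
We give each node a time $t(v)$ and put $d_e(u,v)=t(v)-t(u)$. Let $t(s)=0$. A tree node of depth $a$ has time $L+a\ell$, the $a$th node of a tail has time $L+r\ell+a-1$, and an exit $x$ has time $T+\lambda(x)$. Let $N$ be the total number of remote nodes and markers, which does not depend on $B$, and set $B=JW(N+1)$. List these $N$ nodes in topological order, and give the $i$th the time
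\begin{equation}
\label{eq:early}
L+r\ell+B/J+iW\ \le\ T+B-W .
\end{equation}

We check that $d_p\le d_e$ on every road. This is immediate for $(s,o)$ and for the tree and tails. A road from a tail to the lobby has $d_p\le2\ell+1\le d_e$. Every other road has $d_e\ge W$, by the spacing of the times in \eqref{eq:early} and the bound stated there.

\paragraph{Outposts.}
Finally, we allow up to $\Delta-1$ additional goal nodes, called \emph{outposts}. In $F$ they lie on a separate path attached at $s$, and in $\mathcal R$ each has a single road from $s$. Their positions and times are constants that will be specified when needed.

\medskip
We call the result a \emph{corridor network}. Its out-degree is at most $\Delta$. Its goal nodes have degree one, and deleting them leaves a series-parallel graph, so its treewidth is at most two. Its travel times are positive, and it can be written down in polynomial time with all numbers in unary.

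\subsection{Capture on Corridor Networks}

The \emph{all-green run} of a policy with $D>0$ is its run when $s$ reads red with stamp $0$ and every other node reads green. The policy is \emph{late} if this run visits no top node during $[L,L+\kappa H]$.

\begin{proposition}
\label{prop:corridor}
A corridor network, with or without outposts, has the following properties.
\begin{enumerate}
\item[(a)] If the prover can win with one token per round, then a pursuer of speed $1$ that is at $s$ at time $T$ can capture every evader that takes the road $(s,o)$.
\item[(b)] If the adversary can win against list size $W$, then no late policy of speed $\sigma$ guarantees capture.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (a)]
The pursuer walks along the track, visiting level $\lambda$ at time $T+\lambda$. By \eqref{eq:early}, each marker it visits is red exactly when the marker lies on the evader's path. After a probe, the pursuer takes lane $1$ if the probe is red and lane $0$ otherwise, and it treats the lane number as the adversary's move. In a prover gadget it visits the token prescribed by the winning strategy. It finishes at $g_1$ if it has seen a red token node, and at $g_0$ otherwise.

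Every lobby and corridor exit is visited on time. An evader bound for an exit in lane $b$ of some round took route $b$ in that round, so the pursuer takes lane $b$ and captures it. An evader bound for $g_0$ passes no token node and is captured at $g_0$. Finally, since the prover wins, the pursuer visits all token nodes of some term. An evader bound for $g_1$ has passed one of them and is captured at $g_1$.
\end{proof}

Part (b) is proved in Appendix~\ref{app:sound}. In outline, a late pursuer cannot trace the evader through the tree before the first exits need guarding. It must then guard an exit at least once every $J$ time units. This keeps it in the lanes chosen by the evader and limits it to $W$ tokens per round.

We will also use the following bound. A shortest path in $F$ from $s$ to a top node either starts with the edge to $o$, or enters a tail and climbs at least $r-r_0$ tree edges. Hence
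\begin{equation}
\label{eq:top}
\text{if } L=H, \text{ then } \operatorname{dist}_F(s,u)\ge H-r_0\ell \text{ for every top node } u .
\end{equation}

\section{PSPACE-Completeness of the Capture Feasibility Problem}

Our reductions start from the problem of deciding whether a quantified Boolean formula in prenex conjunctive normal form is true, which is PSPACE-complete \citep{sm}.

\begin{theorem}
\label{thm:pspace}
The CFP is PSPACE-complete. It remains so on networks of treewidth at most two and out-degree at most two, with positive travel times written in unary. On trees it is NP-complete.
\end{theorem}

\begin{proof}
Appendix~\ref{app:upper} shows that the CFP is in PSPACE, and in NP on trees, even with times written in binary. NP-hardness on trees is due to \citet[Theorem 1 and its proof]{skc}.

For PSPACE-hardness, take $\Delta=2$, $\sigma=1$, $\kappa=1/2$ and $L=H$. Given $\Phi$, build the corridor network for the game of Lemma~\ref{lem:game} with $k=W$. Add one outpost $x$ at distance $1$ from $s$, with $t(x)=H$.

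If $\Phi$ is true, the pursuer enters at time $H-1>0$, visits $x$ at time $H$, and is back at $s$ at time $T=2H$. Proposition~\ref{prop:corridor}(a) then guarantees capture.

Conversely, suppose a policy with $D>0$ guarantees capture. Its all-green run must visit $x$ at time $H$, or the evader escapes through $x$. By \eqref{eq:r} and \eqref{eq:top}, every top node is farther than $H/2$ from $x$. The policy is therefore late, and Proposition~\ref{prop:corridor}(b) shows that $\Phi$ cannot be false.
\end{proof}

\begin{corollary}
The MPDP is PSPACE-hard and can be solved in polynomial space.
\end{corollary}

\begin{proof}
The value $D^*$ answers the CFP, and Appendix~\ref{app:upper} computes it in polynomial space.
\end{proof}

\section{Inapproximability of the Maximum Delay with a Faster Pursuer}
\label{sec:gap}

Theorem~\ref{thm:pspace} makes every multiplicative approximation of $D^*$ PSPACE-hard. We therefore give the algorithm a faster pursuer.

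\begin{definition}
A \emph{$(\sigma,\gamma)$-approximation} for the MPDP is a number $D$ with $\gamma D^*\le D\le D^*_\sigma$.
\end{definition}

The same two sequences govern both our lower bound and our algorithm. For $\sigma>1$ and $k\ge1$, let
\[
\theta_k=\theta_k(\sigma)=2-2\left(\frac{\sigma-1}{\sigma+1}\right)^{k-1},
\qquad
\varphi_k=\frac{\theta_k+\theta_{k+1}}2 .
\]
Then $0=\theta_1<\varphi_1<\theta_2<\varphi_2<\cdots$, and substitution gives
\begin{equation}
\label{eq:id}
\varphi_k-\theta_k=\theta_{k+1}-\varphi_k=\frac{2-\varphi_k}{\sigma}.
\end{equation}
As $\sigma$ ranges over $(1,\infty)$, $\theta_\Delta(\sigma)$ decreases from $2$ to $0$ while $\alpha(\sigma)$ increases from $2-2\Delta$ to $1$. The two functions thus cross exactly once.

\begin{definition}
The \emph{speed threshold} $\sigma_\Delta$ is the unique $\sigma>1$ with $\theta_\Delta(\sigma)=\alpha(\sigma)$, that is,
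\[
2\left(\frac{\sigma-1}{\sigma+1}\right)^{\Delta-1}=1+\frac{2\Delta-1}{\sigma}.
\]
\end{definition}

The common value at the crossing lies in $(0,1)$, since $\theta_\Delta>0$ and $\alpha<1$. For $\Delta=2$ the equation is $\sigma^2-6\sigma-3=0$, so $\sigma_2=3+2\sqrt3\approx6.46$. Numerically, $\sigma_3\approx11.8$.

\begin{theorem}
\label{thm:gap}
Fix $\Delta\ge2$ and $\sigma\ge1$. Consider networks of treewidth at most two and out-degree at most $\Delta$, with positive travel times written in unary.
\begin{enumerate}
\item[(a)] If $\sigma<\sigma_\Delta$, it is PSPACE-hard to distinguish $D^*>0$ from $D^*_\sigma=0$.
\item[(b)] If $\sigma\ge\sigma_\Delta$ and $\alpha<\gamma<1$, there is an integer $T>0$ for which it is PSPACE-hard to distinguish $D^*\ge T$ from $D^*_\sigma\le\gamma T$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we map $\Phi$ to a corridor network for the game of Lemma~\ref{lem:game} with list size $W$.

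(a) Choose a rational $\sigma'\in(\sigma,\sigma_\Delta)$ so close to $\sigma_\Delta$ that $\theta_\Delta(\sigma')<1$. In this part, $\theta_k$ and $\varphi_k$ are evaluated at $\sigma'$. Put $\kappa=\theta_\Delta$, so that $\kappa>\alpha(\sigma')>\alpha(\sigma)$. Take $r_0$ large enough that, in addition to \eqref{eq:r},
\[
\frac{r_0}{r+2}<1-\frac{\sigma}{\sigma'} .
\]
Take $\ell$ divisible by the denominators of $\varphi_1,\dots,\varphi_{\Delta-1}$, and let $L=H$. For $1\le k\le\Delta-1$, place an outpost $x_k$ at distance $(1-\varphi_k)H$ from $s$ along the outpost path, and let $t(x_k)=(1+\varphi_k)H$. These roads satisfy $d_p\le d_e$.

Suppose $\Phi$ is true. A pursuer of speed $1$ that enters at time $2\varphi_1H>0$ reaches $x_1$ at time $t(x_1)$. Flying back along the outpost path, it visits each $x_k$ at time $t(x_k)$ and reaches $s$ at time $2H=T$. By Proposition~\ref{prop:corridor}(a), $D^*>0$.

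Suppose $\Phi$ is false, and that a policy of speed $\sigma$ with $D>0$ guarantees capture. Its all-green run must visit each $x_k$ at time $t(x_k)=L+\varphi_kH$. By \eqref{eq:top} and $W>2H$, every top node $u$ satisfies
\[
\frac{d_p(x_k,u)}{\sigma}\ \ge\ \frac{(2-\varphi_k)H-r_0\ell}{\sigma}\ >\ \frac{(2-\varphi_k)H}{\sigma'} .
\]
By \eqref{eq:id} at $\sigma'$, the run visits no top node during $[L+\theta_kH,\,L+\theta_{k+1}H]$. These intervals cover $[L,L+\kappa H]$. So the policy is late, contradicting Proposition~\ref{prop:corridor}(b).

(b) Choose $\kappa\in(\alpha,\gamma)$, let $L=1$, and use no outposts. Take $\ell$ large enough that $\gamma T\ge L+\kappa H$. If $\Phi$ is true, Proposition~\ref{prop:corridor}(a) gives $D^*\ge T$. Every policy with $D>\gamma T$ is late, because it enters after time $L+\kappa H$. Hence $D^*_\sigma\le\gamma T$ if $\Phi$ is false.
\end{proof}

\section{Computing a Sweeping Policy with the Optimal Guarantee}
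\label{sec:alg}

We now match both parts of Theorem~\ref{thm:gap}. As in the node-sweeping policies of \citet{skc}, the pursuer inspects the children of a node within time windows and then moves on to the child that the evader took. Here the windows come from an upper bound that holds for all policies, and the network need not be a tree.

\subsection{An Upper Bound on the Maximum Delay}

When a node $v$ is understood, write $e_w=d_e(v,w)$ for each child $w$ of $v$.

\begin{definition}
\label{def:h}
Process the nodes in reverse topological order. A node $v$ is \emph{critical} if it is a goal node, or if it has children $w,w'$ that violate
\begin{equation}
\label{eq:compat}
d_p(w,w')\le h(w)+h(w')+\bigl|\,e_w+h(w)-e_{w'}-h(w')\,\bigr| .
\end{equation}
Set $h(v)=0$ if $v$ is critical. Otherwise set $h(v)=\min_w\{e_w+h(w)\}$, over the children $w$ of $v$.
\end{definition}

Thus $h(v)$ is the least time in which the evader can get from $v$ to a critical node.

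\begin{lemma}
\label{lem:critical}
Suppose a policy of speed $1$ guarantees capture. If a path $P$ contains a critical node $v$, then capture on $P$ occurs by time $t_P(v)$. Consequently $D^*\le h(s)$.
\end{lemma}

\begin{proof}
We use reverse topological induction. The claim is clear for goal nodes. Let $v$ be another critical node, put $t=t_P(v)$, and suppose there is no capture on $P$ by time $t$. Define the \emph{reference run} by letting the nodes of $P$ up to and including $v$ respond as they do under $P$, and letting all other nodes read green. It agrees with the run against $P$ through time $t$, so it contains no capture at all.

For a child $w$ of $v$, let $Q$ follow $P$ to $v$, go to $w$, take a quickest route to a critical node, and continue to a goal. By induction, capture on $Q$ occurs by time $t+e_w+h(w)$. So by that time the reference run contains a visit $(u,\tau)$ whose outcome under $Q$ is different. The node $u$ lies on $Q$ after $v$, and $\tau\ge t_Q(u)$. Writing $\tau=t+e_w+a$, we get
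\[
d_p(w,u)\le t_Q(u)-t_Q(w)\le a\le h(w).
\]
Define $(u',\tau')$ and $a'$ in the same way for another child $w'$. Both visits belong to the reference run, so $d_p(u,u')\le|\tau-\tau'|$. Therefore
\[
d_p(w,w')\le a+a'+|e_w+a-e_{w'}-a'| .
\]
The right side is nondecreasing in $a$ and in $a'$. Hence \eqref{eq:compat} holds for all pairs of children, contradicting the choice of $v$.

Finally, some path reaches a critical node at time $h(s)$, and capture cannot precede the pursuer's entry. Thus $D^*\le h(s)$.
\end{proof}

\subsection{Scheduling a Sweep}

\begin{lemma}
\label{lem:sweep}
Let $\sigma\ge\sigma_\Delta$, and let $v$ be a node that is not critical. A pursuer of speed $\sigma$ that leaves $v$ at time $S=\alpha h(v)$ can visit every child $w$ of $v$ within the window $[e_w,\,e_w+\alpha h(w)]$. The schedule can be found with $O(\Delta^2)$ arithmetic operations.
\end{lemma}

\begin{proof}
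The assumption on $\sigma$ gives $0<\theta_\Delta\le\alpha<1$. Number the children $w_1,\dots,w_c$ so that $e_1\le\dots\le e_c$, where $e_k=e_{w_k}$. The schedule has two phases.

\emph{Phase 1.} Put $\tau_k=S+(2k-1)e_k/\sigma$. Let $m\in\{0,\dots,c\}$ be largest such that $\tau_k\ge e_k$ for all $k\le m$, and visit $w_k$ at time $\tau_k$ for $k\le m$. For any $j>k$,
\begin{equation}
\label{eq:star}
\tau_k+\frac{d_p(w_k,w_j)}\sigma\le S+\frac{(2k-1)e_k+e_k+e_j}{\sigma}\le S+\frac{(2k+1)e_j}{\sigma}.
\end{equation}
Together with $d_p(v,w_1)\le e_1$, this shows that the visits can be made. They meet their deadlines because
\[
\tau_k\le\alpha\bigl(e_k+h(w_k)\bigr)+\eta e_k=e_k+\alpha h(w_k).
\]
If $m=c$, we are done. Otherwise $S+(2m+1)e_j/\sigma<e_j$ holds for $j=m+1$. It then holds for every $j>m$, since $(2m+1)/\sigma\le\eta<1$. By \eqref{eq:star}, or by flying directly from $v$ if $m=0$, the pursuer can reach any one remaining child $w$ by time $e_w$.

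\emph{Phase 2.} For $k=1,\dots,c-m$, choose a remaining child $w$ that minimizes $e_w+\varphi_kh(w)$, and visit it at time $e_w+\theta_kh(w)$. (This selection rule is modelled on the moving-knife procedure of \citealp{ds}.) Each visit lies in its window, because $0\le\theta_k\le\theta_\Delta\le\alpha$. The first can be made because $\theta_1=0$.

Let $w$ and $w'$ be chosen at steps $k$ and $k+1$, and write $h=h(w)$ and $h'=h(w')$. By the choice of $w$,
\[
\delta:=(e_{w'}+\varphi_kh')-(e_w+\varphi_kh)\ge0 .
\]
Since $v$ is not critical and $\varphi_k<\theta_\Delta<1$, inequality \eqref{eq:compat} gives
\[
d_p(w,w')\le h+h'+|\delta+(1-\varphi_k)(h'-h)|\le\delta+(2-\varphi_k)(h+h').
\]
By \eqref{eq:id}, the time between the two visits is
\[
\delta+(\varphi_k-\theta_k)h+(\theta_{k+1}-\varphi_k)h'
=\delta+\frac{(2-\varphi_k)(h+h')}{\sigma}\ \ge\ \frac{d_p(w,w')}{\sigma}.
\]
So the whole schedule is feasible. Each of the at most $\Delta$ selections takes $O(\Delta)$ operations.
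\end{proof}

\subsection{The Algorithm and Its Guarantee}

The algorithm is as follows.
\begin{enumerate}
\item Compute $h$ from Definition~\ref{def:h}. Enter at time $\alpha h(s)$ and set $v=s$.
\item Let $t$ be the stamp at $v$. Wait until time $t+\alpha h(v)$, and then follow the schedule of Lemma~\ref{lem:sweep}, shifted by $t$.
\item As soon as a child $w$ shows the stamp $t+e_w$, set $v=w$ and return to step 2.
\end{enumerate}

\begin{theorem}
\label{thm:alg}
On every instance of out-degree at most $\Delta$ and for every $\sigma\ge\sigma_\Delta$, this policy guarantees capture at speed $\sigma$. Its delay satisfies
\[
\alpha h(s)\ \ge\ \left(1-\frac{2\Delta-1}{\sigma}\right)D^* .
\]
Computing the delay and executing the policy take $O(\Delta^2n)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $P$ be the evader's path. We maintain that $v$ lies on $P$ and is visited at a time in $[t_P(v),\,t_P(v)+\alpha h(v)]$. This holds for $s$. If the visit is not a capture, then $h(v)>0$, so $v$ is not critical and Lemma~\ref{lem:sweep} applies. The successor $w$ of $v$ on $P$, visited in its window, yields a capture or the stamp $t_P(v)+e_w$. So the sweep ends in a capture or triggers step 3, and any child that triggers step 3 satisfies the invariant. Since $\mathcal R$ is acyclic, capture occurs within $n$ sweeps.

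The bound on the delay follows from Lemma~\ref{lem:critical}. Each node costs $O(\Delta^2)$ operations in Definition~\ref{def:h} and in Lemma~\ref{lem:sweep}.
\end{proof}

\begin{corollary}
\label{cor:all}
Fix $\Delta\ge2$, a rational $\sigma\ge1$, and $\gamma>0$, and assume $\mathrm{P}\ne\mathrm{PSPACE}$. On networks of out-degree at most $\Delta$, a $(\sigma,\gamma)$-approximation can be computed in polynomial time if and only if
\[
\sigma\ge\sigma_\Delta\qquad\text{and}\qquad\gamma\le1-\frac{2\Delta-1}{\sigma}.
\]
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:alg}. If $\sigma<\sigma_\Delta$, an approximation separates the cases of Theorem~\ref{thm:gap}(a). If $\sigma\ge\sigma_\Delta$ and $\gamma>\alpha$, it separates the cases of Theorem~\ref{thm:gap}(b), applied with a constant strictly between $\alpha$ and $\min\{\gamma,1\}$.
\end{proof}

The best achievable fraction is therefore discontinuous in the speed. For out-degree two, it jumps from $0$ to $4-2\sqrt3\approx0.536$ at $\sigma=3+2\sqrt3$.

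\section{Conclusions and Future Work}

We have shown that capture feasibility is PSPACE-complete, and we have found the exact trade-off between speed and efficiently attainable delay for every out-degree bound. At and above the speed threshold, a sweeping policy attains the best worst-case guarantee available in polynomial time, unless P${}={}$PSPACE.

Our lower bounds use non-Euclidean metrics and networks in which roads merge. We do not know whether PSPACE-hardness persists for Euclidean travel times in the plane, or what the speed threshold is on trees. Randomized policies and teams of pursuers are further natural extensions.

\begin{thebibliography}{99}
\footnotesize

\bibitem[Barto and Kozik(2022)]{bk}
L.~Barto and M.~Kozik. Combinatorial gap theorem and reductions between promise CSPs. In \emph{Proc.\ SODA}, 2022.

\bibitem[Ben-Ameur and Maddaloni(2026)]{benameur}
W.~Ben-Ameur and A.~Maddaloni. PSPACE-completeness of the Hunters and Rabbit game. arXiv:2610.18537, 2026.

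\bibitem[Chen et~al.(2017)]{chen}
H.~Chen, K.~Kalyanam, W.~Zhang, and D.~Casbeer. Intruder isolation on a general road network under partial information. \emph{IEEE Trans.\ Control Systems Technology}, 25(1), 2017.

\bibitem[Condon et~al.(1995)]{cfls}
A.~Condon, J.~Feigenbaum, C.~Lund, and P.~Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. \emph{Chicago J.\ Theoretical Computer Science}, 1995.

\bibitem[Dubins and Spanier(1961)]{ds}
L.~E. Dubins and E.~H. Spanier. How to cut a cake fairly. \emph{American Mathematical Monthly}, 68(1), 1961.

\bibitem[Frederickson and Wittman(2009)]{fw}
G.~N. Frederickson and B.~Wittman. Approximation algorithms for the traveling repairman and speeding deliveryman problems. arXiv:0905.4444, 2009.

\bibitem[Kalyanam et~al.(2016)]{kcp}
K.~Kalyanam, D.~W. Casbeer, and M.~Pachter. Pursuit of a moving target with known constant speed on a directed acyclic graph under partial information. \emph{SIAM J.\ Control and Optimization}, 54(5):2259--2273, 2016.

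\bibitem[Kalyanasundaram and Pruhs(2000)]{kp}
B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. \emph{J.\ ACM}, 47(4), 2000.

\bibitem[Kinnersley(2015)]{kinnersley}
W.~B. Kinnersley. Cops and Robbers is EXPTIME-complete. \emph{J.\ Combinatorial Theory B}, 111, 2015.

\bibitem[Krishnamoorthy et~al.(2013)]{grid}
K.~Krishnamoorthy, S.~Darbha, P.~Khargonekar, D.~W. Casbeer, P.~Chandler, and M.~Pachter. Optimal minimax pursuit evasion on a Manhattan grid. In \emph{Proc.\ American Control Conference}, 2013.

\bibitem[Krishnamoorthy et~al.(2014)]{kccp}
K.~Krishnamoorthy, D.~Casbeer, P.~Chandler, and M.~Pachter. Pursuit on a graph using partial information. arXiv:1409.8159, 2014.

\bibitem[Lund et~al.(1992)]{lfkn}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J.\ ACM}, 39(4), 1992.

\bibitem[Papadimitriou and Yannakakis(1991)]{py}
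C.~H. Papadimitriou and M.~Yannakakis. Shortest paths without a map. \emph{Theoretical Computer Science}, 84(1), 1991.

\bibitem[Savitch(1970)]{savitch}
W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J.\ Computer and System Sciences}, 4(2), 1970.

\bibitem[Shamir(1992)]{shamir}
A.~Shamir. IP = PSPACE. \emph{J.\ ACM}, 39(4), 1992.

\bibitem[Shen(1992)]{shen}
A.~Shen. IP = PSPACE: simplified proof. \emph{J.\ ACM}, 39(4), 1992.

\bibitem[Stockmeyer and Meyer(1973)]{sm}
L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proc.\ STOC}, 1973.

\bibitem[Sundaram et~al.(2016)]{skc}
S.~Sundaram, K.~Kalyanam, and D.~W. Casbeer. Pursuit on a graph under partial information from sensors. arXiv:1609.03664, 2016.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:game}}
\label{app:game}

We recall the protocol of \citet{shen}, check that it remains sound against lists, and then encode it with tokens.

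\paragraph{Arithmetization.}
We may assume that each variable occurs at most three times in the clauses of $\Phi$. To arrange this, replace the occurrences of a variable $x$ by new innermost existential variables $x^1,\dots,x^c$, and add the cycle of implications $x\to x^1\to\dots\to x^c\to x$. Let the resulting quantifier prefix be $Q_1x_1\cdots Q_mx_m$.

Fix a prime $q>3k$ and work over $\mathbb F_q$. Represent $\neg x$ by $1-x$, and represent a clause with literals $l_i$ by $1-\prod_i(1-l_i)$. Let $f$ be the product of the clause polynomials. It has degree at most three in each variable.

For a polynomial $g$, write $g^0$ and $g^1$ for its restrictions to $x_j=0$ and $x_j=1$. Define operators
\[
\forall_j\,g=g^0g^1,\qquad
\exists_j\,g=1-(1-g^0)(1-g^1),\qquad
R_j\,g=(1-x_j)g^0+x_jg^1 .
\]
Let $O_1,\dots,O_K$ be the sequence
\[
Q_1,R_1,\quad Q_2,R_1,R_2,\quad\dots,\quad Q_m,R_1,\dots,R_m ,
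\]
where $Q_j$ stands for $\forall_j$ or $\exists_j$. Set $f_K=f$ and $f_{i-1}=O_if_i$. The operator $R_j$ preserves values at Boolean points, leaves degree at most one in $x_j$, and raises no other degree. Quantifier operators are therefore applied only to multilinear polynomials. Hence every $f_i$ has degree at most three in each variable, and the constant $f_0$ is the truth value of $\Phi$.

Given \emph{challenges} $\rho_1,\dots,\rho_K\in\mathbb F_q$, define points $a_0,\dots,a_K\in\mathbb F_q^m$. Let $a_0=0$. Obtain $a_i$ from $a_{i-1}$ by setting the coordinate on which $O_i$ acts to $\rho_i$, and let $\zeta_i$ be the previous value of that coordinate. Let $\mathcal P$ be the set of univariate polynomials of degree at most three. For $p\in\mathcal P$, define $O_i[p]$ to be
\[
p(0)p(1),\qquad 1-(1-p(0))(1-p(1)),\qquad\text{or}\qquad(1-\zeta_i)p(0)+\zeta_ip(1),
\]
according to the type of $O_i$. Call $(p_1,\dots,p_K)\in\mathcal P^K$ \emph{accepting} if
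\[
O_1[p_1]=1,\qquad O_i[p_i]=p_{i-1}(\rho_{i-1})\ \ (2\le i\le K),\qquad p_K(\rho_K)=f(a_K).
\]
Let $p_i^*\in\mathcal P$ be $f_i$ with the variable of $O_i$ left free and the others fixed as in $a_{i-1}$. It depends only on $\rho_1,\dots,\rho_{i-1}$, and
\begin{equation}
\label{eq:honest}
O_i[p_i^*]=f_{i-1}(a_{i-1}),\qquad p_i^*(\rho_i)=f_i(a_i).
\end{equation}
If $\Phi$ is true, $(p_1^*,\dots,p_K^*)$ is thus accepting for all challenges.

\paragraph{Soundness against lists.}
Suppose $\Phi$ is false, and that a list $\Lambda_i\subseteq\mathcal P$ of size at most $k$ is announced before $\rho_i$ is chosen. Distinct members of $\mathcal P$ agree at no more than three points. Since $q>3k$, we can choose $\rho_i$ so that
\begin{equation}
\label{eq:challenge}
p(\rho_i)\ne p_i^*(\rho_i)\qquad\text{for all }p\in\Lambda_i\setminus\{p_i^*\}.
\end{equation}
Consider an accepting sequence with $p_i\in\Lambda_i$ for all $i$. We have $O_1[p_1]=1\ne f_0$. Whenever $O_i[p_i]\ne f_{i-1}(a_{i-1})$, equation \eqref{eq:honest} gives $p_i\ne p_i^*$, and then \eqref{eq:challenge} gives $p_i(\rho_i)\ne f_i(a_i)$. By induction $p_K(\rho_K)\ne f(a_K)$, a contradiction. So the lists contain no accepting sequence.

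\paragraph{The token game.}
An adversary round sets one bit. For $i=1,\dots,K$, the game has the following rounds, in order:
\begin{enumerate}
\item a prover round with tokens $(i,p)$ for $p\in\mathcal P$;
\item adversary rounds that set a bit $b_{i,p}$ for each $p\in\mathcal P$;
\item adversary rounds that set $\lceil\log_2q\rceil$ bits, whose value modulo $q$ is $\rho_i$.
\end{enumerate}
Given these bits, we can decide in polynomial time whether there is an accepting sequence with $b_{i,p_i}=1$ for all $i$. Indeed, this is reachability in a graph with $K$ layers of $q^4$ vertices. Construct a polynomial-size circuit of fan-in two for this test. The game ends with one adversary round for each gate, which sets a claimed value for that gate. The terms are:
\begin{itemize}
\item for each $i$ and $p$, the token $(i,p)$ together with the token $b_{i,p}=0$;
\item for each gate, each assignment to its inputs and output that violates the gate;
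\item the single token that gives the output gate the value $1$.
\end{itemize}

If $\Phi$ is true, the prover selects $(i,p_i^*)$. To avoid the first kind of term, the adversary must set every $b_{i,p_i^*}$ to $1$. The circuit then has value $1$, so a term of the second or third kind is completed.

If $\Phi$ is false, the adversary sets $b_{i,p}=1$ exactly for the selected tokens, chooses $\rho_i$ by \eqref{eq:challenge}, and evaluates the gates correctly. The output is $0$, and no term is completed. \qed

\section{Proof of Proposition~\ref{prop:corridor}(b)}
\label{app:sound}

Suppose that a late policy of speed $\sigma$ guarantees capture. We derive from it a winning strategy for the prover with list size $W$.

Let $j$ be a leaf, and let $\beta$ assign a bit to each adversary round. Write $P_{j,\beta}$ for the path that runs through the whole tail $C_j$, takes the routes given by $\beta$, and ends with the road $(z,g_0)$.

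Remote nodes are at distance $W$ from all other nodes. Markers are at distance $W$ from $s$ and from the lobby. In particular, \eqref{eq:par} shows that no remote node or marker is visited by time $T+J$.

\subsection*{The pursuer cannot finish searching the tree}

\begin{lemma}
\label{lem:tree}
There is a leaf $j$ such that, for every $\beta$, the run against $P_{j,\beta}$ contains no capture by time $T+J$ and no visit to $C_j$ during $[L,T+J]$.
\end{lemma}

\begin{proof}
The \emph{branch} of a tree node other than $o$ consists of that node, its descendants in the tree, and their tails. Every edge of $F$ that leaves a branch has length at least $\ell$, and no edge joins two disjoint branches. Disjoint branches are therefore at distance at least $2\ell$. Call a branch \emph{entered} once it has been visited at a time at least $L$. Earlier visits to it read green under every path.

Follow the all-green run up to its first visit $(u_0,\tau_0)$ to a top node with $L\le\tau_0\le T+J$, or through time $T+J$ if there is no such visit. The interval $[L,T+J]$ has length at most $(r+3)\ell$. So at most $1+\sigma(r+3)/2$ branches rooted at depth $r_0$ have been entered. By \eqref{eq:r}, some node $c_0$ of depth $r_0$ has an unentered branch. If $(u_0,\tau_0)$ does not exist, take any leaf $j$ below $c_0$. The run against $P_{j,\beta}$ is then the all-green run through time $T+J$, and we are done.

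Otherwise $\tau_0>L+\kappa H$, because the policy is late. We answer the visit $(u_0,\tau_0)$ and all later visits through time $T+J$ as follows. Keep a \emph{current node}, initially $c_0$. When a visit falls in the last unentered child branch of the current node, that child becomes current before the visit is answered. Answer red, with stamp $t(v)$, if the visited node $v$ is $s$, the current node, or one of its ancestors. Answer green otherwise. Since $\Delta\ge2$, a current node that is not a leaf has an unentered child branch after each visit.

Let $c_1,c_2,\dots$ be the subsequent current nodes, and let $c_a$ become current at time $\tau_a$. We claim that
\begin{equation}
\label{eq:slow}
\tau_a\ge\tau_0+a\eta\ell .
\end{equation}
For $1\le b\le a$, let $u_{b,1},\dots,u_{b,\Delta}$ be the nodes at which the child branches of $c_{b-1}$ are first entered, in order. The visit to $u_{b+1,1}$ equals or follows the visit to $u_{b,\Delta}$. We have
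\[
d_p(u_0,u_{1,1})\ge\ell,\qquad
d_p(u_{b,i},u_{b,i+1})\ge2\ell,\qquad
d_p(u_{b,\Delta-1},u_{b+1,1})\ge3\ell\quad(b<a).
\]
For the last bound, a path in $F$ must first leave the branch of a sibling of $c_b$, at cost at least $\ell$. It must then enter a child branch of $c_b$, either by an edge of length $2\ell$ from $s$ or by two edges of length $\ell$ through $c_b$. Truncation at $W>3\ell$ does not affect these bounds. The distance flown between $\tau_0$ and $\tau_a$ is thus at least
\[
\ell+(a-1)\bigl(2(\Delta-2)+3\bigr)\ell+2(\Delta-1)\ell=a(2\Delta-1)\ell ,
\]
which proves \eqref{eq:slow}.

It follows that
\[
\tau_a>L+\kappa H+a\eta\ell\ge L+(r_0+a)\ell=t(c_a).
\]
The second inequality is linear in $a$, and \eqref{eq:r} gives it at both $a=0$ and $a=r-r_0$. So every red answer is given strictly after the time in its stamp. For $a=r-r_0$, \eqref{eq:r} would give $\tau_a>L+(r+3)\ell\ge T+J$. Hence no leaf becomes current.

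Choose $j$ in an unentered child branch of the final current node. A tree node on the way to $j$ is visited during $[L,T+J]$ only when it is the current node or an ancestor of it, and $C_j$ is not visited in that interval. All our answers are therefore the true readings under $P_{j,\beta}$, and none is a capture.
\end{proof}

\subsection*{The pursuer must follow the track}

Fix this leaf $j$ and write $P_\beta=P_{j,\beta}$. The \emph{live} exits for $\beta$ are the lobby exits with a road from $C_j$, the exits in the lanes selected by $\beta$, and all corridor exits. Each has its parent on $P_\beta$. Their levels start at $j\le J$, increase in steps of at most $J$, and end at $M-1$.

\begin{lemma}
\label{lem:track}
The run against $P_\beta$ visits every live exit $x$ at time $t(x)$, and its capture occurs at $g_0$ at time $T+M$. For each of its visits $(u,\tau)$ with $\tau>T+J$, there is a live exit $x$ with
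\begin{equation}
\label{eq:near}
\tau-J\le t(x)<\tau\qquad\text{and}\qquad d_p(u,x)\le\sigma J .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau^*\le T+M$, and suppose all live exits with times before $\tau^*$ are visited on time. Then \eqref{eq:near} holds for visits with $T+J<\tau\le\tau^*$, by taking the last live exit before $\tau$. Recall that $\sigma J<\ell<W$. Using Lemma~\ref{lem:tree} for the initial period, we see that through time $\tau^*$ the pursuer visits
\begin{enumerate}
\item[(i)] no remote node;
\item[(ii)] no node of $C_j$ at or after time $L$;
\item[(iii)] no marker at or before time $T+B$;
\item[(iv)] no probe that a whole corridor separates from all live exits with times before $\tau^*$.
\end{enumerate}
By (i)--(iii), \eqref{eq:early} and Lemma~\ref{lem:tree}, there is no capture through time $\tau^*$, except possibly at $g_0$.

Now let $\tau^*=t(x)$ for a live exit $x$, and suppose the run does not visit $x$ at that time. Let $P'$ follow $P_\beta$ to the parent of $x$ and then go to $x$. The two paths differ only at $x$ and at the nodes of $P_\beta$ after that parent. The latter are nodes of $C_j$, remote nodes, probes covered by (iv), and $g_0$, which is still green. So every visit through time $t(x)$ has the same outcome under both paths. The evader then escapes along $P'$, a contradiction.

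By induction, all live exits are visited on time. Taking $\tau^*=T+M$ gives the other claims, since the policy must capture on $P_\beta$.
\end{proof}

\subsection*{The policy defines a winning strategy}

By Lemma~\ref{lem:track}, the run against $P_\beta$ visits no remote node. It also visits no token node in a lane not selected by $\beta$, since such a node is at distance $W$ from every live exit.

Suppose the run visits a marker $u$ at time $\tau$, and let $x$ be as in \eqref{eq:near}. A path in $F$ of length at most $\sigma J$ from $u$ cannot reach the lobby, so each of its edges changes the level by one. Hence $|\lambda(u)-\lambda(x)|\le\sigma J$, and
\begin{equation}
\label{eq:when}
|\tau-T-\lambda(u)|\le(\sigma+1)J\le\ell .
\end{equation}

For a prover round at level $\lambda$, let $\Lambda(\beta)$ be the set of its tokens whose nodes are visited in the run against $P_\beta$. By \eqref{eq:when}, these visits fall in an interval of length $2\ell$. Distinct nodes are at distance at least $1$, so
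\[
|\Lambda(\beta)|\le2\sigma\ell+1\le W .
\]
Moreover, $\Lambda(\beta)$ depends only on the bits of earlier adversary rounds. Indeed, if $\beta$ and $\beta'$ agree on those bits, then $P_\beta$ and $P_{\beta'}$ differ only at remote nodes and at probes of level above $\lambda+W$. By \eqref{eq:when} and $W>2\ell$, neither run visits such a node by time $T+\lambda+\ell$. The runs agree through that time, so $\Lambda(\beta)=\Lambda(\beta')$. The sets $\Lambda(\beta)$ thus define a prover strategy with list size $W$.

Suppose the adversary defeats this strategy by playing $\beta$. Then every term has an unselected token, and the corresponding token node is never visited in the run against $P_\beta$. Let $P'$ follow $P_\beta$ to $z$ and continue to $g_1$ through one such node of each term. The two paths differ only at unvisited nodes and at $g_0$ and $g_1$, which are green before time $T+M$.

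The run against $P_\beta$ visits $g_0$ at time $T+M$. Since $d_p(g_0,g_1)>0$, no run containing that visit can also visit $g_1$ at time $T+M$. The run against $P'$ therefore makes the same visits up to and including $(g_0,T+M)$, and the evader escapes at $g_1$. This contradicts the guarantee of capture. So the prover's strategy wins, which proves the proposition. \qed

\section{Membership in PSPACE and in NP}
\label{app:upper}

Here $\sigma=1$. Let $Z$ be the sum of all evader travel times. No capture occurs after time $Z$.

\paragraph{Integer times suffice.}
Replace every visit $(u,\tau)$ of a policy by $(u,\lceil\tau\rceil)$. The travel constraints still hold, because $d_p$ is integral. The new visit is either a capture or gives the same reading as the old one, and old captures are preserved. So if $D$ is feasible, then so is $\lceil D\rceil$. Thus $D^*$ is an integer in $[0,Z]$, and the CFP asks whether delay $1$ is feasible. It suffices to test a given integer delay, using visits at integer times up to $Z$.

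\paragraph{General networks.}
A \emph{configuration} records the last visit and, for each visited node, its stamp if it has been seen red, or otherwise the last time it was seen green. This takes polynomial space. It determines which paths are consistent with the history, and we can test whether any exist by enumerating paths in polynomial space. Call a configuration \emph{winning} if the pursuer can go on to capture on every consistent path.

Apart from capture, a visit has two kinds of outcome. It may reveal a new stamp, which is later than any recorded green time of that node and earlier than the visit. Otherwise it has its unique \emph{quiet} outcome, which is the known stamp if there is one and green if not.

A configuration is winning if and only if there is a finite sequence of visits with two properties:
\begin{enumerate}
\item its quiet outcomes lead to a configuration with no consistent path;
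\item at each step, every outcome that reveals a new stamp leads to a winning configuration.
\end{enumerate}
Such a sequence clearly yields a winning policy. Conversely, follow a winning policy along quiet outcomes. There are finitely many paths and each is captured after finitely many visits, so eventually none is consistent.

The existence of such a sequence is a reachability question in a graph whose vertices have polynomial-size names. An edge is tested by recursive calls on configurations with one more stamp. The midpoint recursion of \citet{savitch} decides reachability in polynomial space, in addition to the space for one edge test. There are at most $n$ stamps, so the recursive calls are nested at most $n+1$ deep. The total space is polynomial, and trying all delays in $[0,Z]$ computes $D^*$.

\paragraph{Trees.}
A tree has at most $n$ evader paths. As observed by \citet{kccp}, it is enough to make visits that reduce the set of consistent paths. Indeed, by the triangle inequality we may delete any visit after the first at which all consistent paths give the same reading and none is captured. Each path is then captured within $n+1$ visits. The policy is a decision tree with $O(n^2)$ visits at integer times up to $Z$, and it can be checked against every path in polynomial time. Hence the CFP on trees is in NP. \qed

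\end{document}
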